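\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cd}{\overset{d}{\longrightarrow}}
\newcommand{\cp}{\overset{\P}{\longrightarrow}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
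\newtheorem*{remark}{Remark}

\begin{document}

\title{Crossing the Subsamples: A Short Proof of Asymptotic Normality for Conditional Linear Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Masini and Medeiros estimate the coefficient function in the model $\E[Y|X,Z]=X^\T\beta(Z)$ by an honest random forest with a least-squares fit in each leaf. Their main result is a pointwise central limit theorem. As printed, that theorem is false: its range of tuning parameters is too wide, and it lacks conditions on the tails of the errors and on the number of trees. We give a counterexample for each point, and a short, self-contained proof of the corrected theorem for the same estimator and covariance matrix. The proof needs no Hoeffding decomposition and no theory of potential nearest neighbors. It shows that the noise in the forest is asymptotically normal at all polynomial rates for the leaf and subsample sizes. The bias is negligible beyond an explicit threshold, which for continuous densities cannot be lowered within the class of regular random-split trees.

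\medskip
\noindent\textbf{Keywords}: random forests; varying coefficients; central limit theorem; subsampling.
\end{abstract}

\tableofcontents

\section{Introduction}

The effect of a regressor on an outcome often depends on other characteristics of the unit observed. \citet{MM} estimate such effects by growing trees on the characteristics, regressing the outcome on the regressors within each leaf, and averaging the fitted coefficients. Inference for their method rests on their Theorem 3, which asserts that this average is asymptotically normal.

This paper gives an elementary route to that conclusion. The printed statement cannot be proved, because it fails even for a forest of sample means with one uniform covariate. We therefore prove a corrected statement, and show that each condition we add or change addresses an actual failure.

\subsection{Motivation}

Suppose that $Z$ has dimension $d$, that each tree uses $s\asymp n^\nu$ of the $n$ observations, and that leaves have size $k\asymp s^\eta$. Each cut leaves at least a fraction $\alpha$ of the points on either side, and selects each coordinate with probability at least $\pi/d$. Theorem 3 of \citet{MM} claims that the forest $\overline\beta$ at a point $z$ satisfies $\Sigma^{-1/2}[\overline\beta-\beta(z)]\cd\mathsf N(0,I)$, for an explicit matrix $\Sigma$, whenever $\eta,\nu\in(0,1)$ and
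\begin{equation}\label{eq:printed}
\nu(1-\eta)\left(\frac{\pi K(\alpha)}{d}+\frac1{K(\alpha)}\right)>1,
\qquad K(\alpha):=\frac{\log(1-\alpha)}{\log\alpha}.
\end{equation}

The difficulty is that a response used for estimation in one tree helps to place the cuts of other trees. One cannot condition on all the leaves and apply a limit theorem for independent errors. We show that the noise in the forest is nevertheless close to a sum of independent terms with a deterministic kernel.

\subsection{Main contributions and comparison to the literature}

The standard argument is due to \citet{WA}. It expands the forest in a Hoeffding decomposition of order $s$, and bounds the variance of the first term from below by counting the potential nearest neighbors of \citet{LJ}. It controls the bias by counting cuts, following \citet{Mein}, together with the concentration results of \citet{WW}. The most economical version we know is that of \citet{PCM}, which still uses the decomposition and the neighbor counts. The proof of \citet{MM} draws on all these tools. \citet{ATW} and \citet{FTAW} also build on \citet{WA}, for estimators that solve one forest-weighted equation instead of averaging fits over trees. Other routes exist when the partition ignores the responses \citep{CKU,SBBP}, which is not the case here.

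We use three short arguments instead.
\begin{enumerate}
\item \emph{Crossing.} Take $r$ disjoint subsamples and pair every estimation half with every splitting half. The $r^2$ resulting trees have just three kinds of covariance, and the forest is a conditional expectation of their average (Lemma \ref{lem:cross}). This replaces the Hoeffding decomposition. A single application also removes the inverse Gram matrices.
\item \emph{A volume bound.} The kernel has mass close to one and is supported on a set of volume $O((k/s)\log^dn)$. The variance lower bound follows from the Cauchy--Schwarz inequality.
\item \emph{A supermartingale.} The side of a cell, divided by a power of the number of points in it, decreases on average (Lemma \ref{lem:diam}). This bounds the bias, with a better exponent than the one in \eqref{eq:printed} when the density is continuous.
\end{enumerate}
Beyond elementary inequalities, we rely only on Bernstein's inequality, optional stopping and the Lindeberg--Feller theorem.

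Several ingredients have precedents. Crossing is a two-index form of the permutation device of \citet[Section 5]{Hoef}. The set in the volume bound is the hyperbolic region that underlies the counts of \citet{LJ}. Approximating cells by a finite family of rectangles is the method of \citet{WW}, of which a crude version suffices here. The kernel view of forests is developed by \citet{Sco}, and \citet{BL} use it for elementary consistency proofs. \citet{BPS} show that random cut directions can produce elongated cells and suboptimal rates, the effect behind our Theorem \ref{thm:neg}(b).

\subsection{Outline of the Paper}

Section \ref{S:Setup} describes the model and the forest. Section \ref{S:Main} states the limit theorem and the counterexamples, and Section \ref{S:Conc} records what is left undecided. Appendix \ref{A:Proofs} proves the theorems from four lemmas, which are proved in Appendix \ref{A:Lemmas}.

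\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm or the corresponding operator norm, and $\lambda_{\min}$ for the smallest eigenvalue. Positive constants $c,C$ do not depend on $n$ and may change between appearances. Throughout, $n$ is large. The relation $a\lesssim b$ means $a\le Cb$, the relation $a\asymp b$ means $a\lesssim b\lesssim a$, and $a\lesssim_\P b$ means that $a/b$ is bounded in probability. Rectangles are axis-parallel subsets of $[0,1]^d$. The point $z\in[0,1]^d$ is arbitrary but fixed, and is usually left out of the notation.

\section{Setup}\label{S:Setup}

\begin{assumption}[Model]\label{ass:model}
The data $\cD$ consist of $n$ independent copies of $(Y,X,Z)\in\R\times\R^{d_X}\times[0,1]^d$, where $Y=X^\T\beta(Z)+\epsilon$, $\E[\epsilon|X,Z]=0$, and $\beta$ is Lipschitz.
\end{assumption}

Let $\mu$ be the law of $Z$. Put $\xi:=X\epsilon$, $\Omega(u):=\E[XX^\T|Z=u]$ and $\Omega:=\Omega(z)$. Fix $\alpha\in(0,1/2)$ and $\pi\in(0,1]$, and write
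\[
m:=\lfloor s/2\rfloor,\qquad m':=\lceil s/2\rceil,\qquad h:=k/s.
\]

\begin{algo}[Honest tree with linear leaves]\label{alg}\leavevmode
\begin{enumerate}
\item Independently of $\cD$, draw a random seed and, uniformly at random, disjoint ordered lists $\cA,\cB$ of $m$ and $m'$ indices.
\item Using only the seed and the observations in $\cB$, cut $[0,1]^d$ recursively until every cell holds between $k$ and $2k-1$ points of $\cB$. Each child receives at least a fraction $\alpha$ of its parent's points. Given the observations in $\cB$ and the earlier cuts, each coordinate is selected with probability at least $\pi/d$.
\item Let $R$ be the leaf containing $z$, and let $\cA(z):=\{i\in\cA:Z_i\in R\}$. Return
\[
\widehat\beta:=G^-\sum_{i\in\cA(z)}X_iY_i,\qquad G:=\sum_{i\in\cA(z)}X_iX_i^\T,
\]
where $G^-:=G^{-1}$ if $\lambda_{\min}(G)\ge1$ and $G^-:=0$ otherwise.
\end{enumerate}
\end{algo}

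Any measurable rule may set the cutoffs, in particular the least-squares rule of \citet{MM}. The forest $\overline\beta$ is the average of $B$ trees drawn independently given $\cD$. We allow $B=\infty$, meaning $\overline\beta=\E[\widehat\beta|\cD]$.

\begin{remark}
Some convention for degenerate leaves is unavoidable, since $\cA(z)$ may be empty. By Lemma \ref{lem:gram}, ours affects a given tree with probability $O(e^{-ck})$. If $\log B=o(k)$, then with probability tending to one it affects no tree, so the limit laws and rates in probability below hold for unmodified least squares.
\end{remark}

Let $\widehat\beta^\circ$ and $\overline\beta^\circ$ be the tree and the forest obtained by keeping the same leaves and replacing $Y_i$ with $X_i^\T\beta(Z_i)$ in step 3. Thus $\overline\beta-\overline\beta^\circ$ is the noise, and $\overline\beta^\circ-\beta(z)$ is the smoothing bias.

Give a sampled observation the weight $1/|\cA(z)|$ if it belongs to $\cA(z)$, and zero otherwise. Let $\theta(u)$ be the expected weight of a sampled observation located at $u$; this is the normalization used in the proof of \citet{MM}. Explicitly,
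\begin{equation}\label{eq:theta}
s\,\theta(u)=m\,\E\left[\frac{\ind\{u\in R\}}{1+N'}\right]
=\E\left[\ind\{u\in R\}\frac{1-(1-\mu(R))^m}{\mu(R)}\right],
\end{equation}
where $N'$ is $\mathrm{Binomial}(m-1,\mu(R))$ given $R$. Their covariance matrix is
\[
\Sigma:=\Omega^{-1}\Lambda\Omega^{-1},\qquad
\Lambda:=\frac{s^2}{n}\E\big[\epsilon^2\theta(Z)^2XX^\T\big].
\]

\section{Main Results}\label{S:Main}

\subsection{Estimation}

\begin{assumption}[Original conditions]\label{ass:main}\leavevmode
\begin{enumerate}
\item[(a)] (Density) $\mu$ has a density $f$ with $0<\inf f\le\sup f<\infty$.
\item[(b)] (Moments) $\Omega(\cdot)$ is Lipschitz and $\E[\|X\|^4|Z=u]$ is bounded. The eigenvalues of $\Omega(u)$ and of $\E[\xi\xi^\T|Z=u]$ lie in a fixed compact subset of $(0,\infty)$.
\item[(c)] (Trees) The trees follow Algorithm \ref{alg}, with $k\asymp s^\eta$ and $s\asymp n^\nu$ for some $\eta,\nu\in(0,1)$.
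\end{enumerate}
\end{assumption}

These conditions follow from those of \citet{MM}, whose two matrix functions are continuous and nonsingular on a compact set. The next two are additions.

\begin{assumption}[Added conditions]\label{ass:add}\leavevmode
\begin{enumerate}
\item[(a)] (Tails) $\psi(t):=\sup_u\E[\|\xi\|^2\ind\{\|\xi\|>t\}|Z=u]\to0$ as $t\to\infty$.
\item[(b)] (Number of trees) $B=\infty$, or $Bs/(n\log^dn)\to\infty$.
\end{enumerate}
\end{assumption}

Part (a) holds if $\xi$ has a bounded conditional moment of some order above two. Part (b) holds for $B\ge n$. The original proof implicitly takes $B=\infty$, since it treats the forest as a complete U-statistic.

To describe the bias, let $\rho_z\in(0,1]$ be the limit of $\inf f/\sup f$ over balls shrinking to $z$. It equals one if $f$ is continuous at $z$. Set
\[
\phi(p,\gamma):=p(1-\alpha)^{1-\gamma}+(1-p)\alpha^{-\gamma}.
\]
For $p\in(0,1]$, this is strictly increasing in $\gamma$, with $\phi(p,0)<1\le\phi(p,1)$. Let $\gamma_*\in(0,1]$ be the solution of $\phi(\pi\rho_z/d,\gamma_*)=1$.

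\begin{theorem}[Asymptotic Normality]\label{thm:main}
Let Assumptions \ref{ass:model}--\ref{ass:add} hold.
\begin{enumerate}
\item[(a)] The eigenvalues of $\Sigma$ lie between $c/(nh\log^dn)$ and $C/(nh)$, and
\begin{equation}\label{eq:clt}
\Sigma^{-1/2}\big[\overline\beta-\overline\beta^\circ\big]
=\frac sn\sum_{i=1}^n\theta(Z_i)\Sigma^{-1/2}\Omega^{-1}X_i\epsilon_i+o_\P(1)\cd\mathsf N(0,I_{d_X}).
\end{equation}
\item[(b)] For each $\gamma\in(0,\gamma_*)$, we have $\E\|\overline\beta^\circ-\beta(z)\|\lesssim h^\gamma$, and hence $\|\overline\beta-\beta(z)\|\lesssim_\P(nh)^{-1/2}+h^\gamma$.
\item[(c)] If
\begin{equation}\label{eq:range}
\nu(1-\eta)(1+2\gamma_*)>1,
\end{equation}
then \eqref{eq:clt} holds with $\beta(z)$ in place of $\overline\beta^\circ$, and $\|\overline\beta-\beta(z)\|\lesssim_\P n^{-[1-\nu(1-\eta)]/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The term $1/K(\alpha)$ in \eqref{eq:printed} comes from Lemma 6 of \citet{MM}, where a lower bound on the leaf size is used in a variance estimate that calls for an upper bound. The resulting estimate contradicts the upper bound in (a). With the true leaf size, their condition would read $\nu(1-\eta)(1+\pi K(\alpha)/d)>1$.

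For $f$ continuous at $z$, condition \eqref{eq:range} is strictly weaker than this one. Indeed, with $p=\pi/d$ we have $1=\phi(p,\gamma_*)\le(1-p\alpha)\alpha^{-\gamma_*}$, so $\gamma_*\log(1/\alpha)\ge p\alpha$. Since $-\log(1-\alpha)\le2\alpha\log2$, it follows that $2\gamma_*\ge pK(\alpha)/\log2$. As $K(\alpha)\to1$ when $\alpha\to1/2$, condition \eqref{eq:range} even covers all of the printed range \eqref{eq:printed} when $\alpha$ is close enough to $1/2$.
\end{remark}

\subsection{Necessity of the Corrections}

\begin{theorem}[Counterexamples]\label{thm:neg}
Let $X\equiv1$, let $Z$ be uniform, and let Assumption \ref{ass:main}(c) hold. Unless stated otherwise, let $\epsilon$ be standard normal and independent of $Z$, let Assumption \ref{ass:add}(b) hold, and let the cutoff rule be arbitrary. Put $S_n:=\Sigma^{-1/2}[\overline\beta-\beta(z)]$.
\begin{enumerate}
\item[(a)] If $\beta(u)=\|u-z\|$ and $\nu(1-\eta)(1+2/d)<1$, then $S_n\cp\infty$.
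\item[(b)] Let $d\ge2$, $z=0$, $\beta(u)=u_1$ and $B=\infty$. There is a splitting rule allowed by Algorithm \ref{alg} for which $S_n\cp\infty$ whenever $\nu(1-\eta)(1+2\gamma_*)<1$.
\item[(c)] Let $d=1$ and $\beta\equiv0$. There are errors with $\E[\epsilon|Z]=0$ and $\E[\epsilon^2|Z]=1$ for which $S_n\cp0$.
\item[(d)] If $\beta\equiv0$ and $B=1$, then $|S_n|\cp\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a), (c) and (d) apply to the least-squares cutoffs and satisfy all the assumptions of \citet{MM}. For instance, take $\alpha=0.1$ and $\eta=\nu=1/2$. Then $1/K(\alpha)>21$, so \eqref{eq:printed} holds, yet (a) applies in every dimension. The rate printed in their theorem would be $o(n^{-2})$, whereas the proof of (a) shows that the error is at least of order $n^{-1/(4d)}/\log n$. That rate must therefore be replaced as well.
\end{remark}

\section{Conclusions}\label{S:Conc}

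Asymptotic normality of the conditional linear forest follows from one second-moment calculation and two facts about the geometry of a leaf. For $d=1$ and a continuous density, we may take $\pi=1$, so that $\gamma_*=1$. Theorems \ref{thm:main}(c) and \ref{thm:neg}(a) then place the threshold for centering at $\beta(z)$ exactly at $\nu(1-\eta)=1/3$, for every cutoff rule. For $d\ge2$, Theorem \ref{thm:neg}(b) shows that honesty, regularity and random directions alone cannot give a lower threshold for continuous densities.

We do not decide whether the particular least-squares rule permits centering at $\beta(z)$ when $(1+2/d)^{-1}\le\nu(1-\eta)\le(1+2\gamma_*)^{-1}$. Parts (a) and (b) of Theorem \ref{thm:main} remain valid there.

\appendix

\section{Proofs}\label{A:Proofs}

We use optional stopping at bounded stopping times and two other textbook results.
\begin{itemize}
\item \emph{Bernstein's inequality.} If $S$ is a sum of independent centered variables bounded in absolute value by $b$, and $\E S^2\le v$, then $\P(|S|>x)\le2\exp\{-x^2/(2v+2bx/3)\}$ for $x>0$.
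\item \emph{The Lindeberg--Feller theorem.} For each $n$, let $\zeta_1,\dots,\zeta_n$ be independent centered vectors. If $\sum_i\Cov(\zeta_i)\to I$ and $\sum_i\E[\|\zeta_i\|^2\ind\{\|\zeta_i\|>x\}]\to0$ for all $x>0$, then $\sum_i\zeta_i\cd\mathsf N(0,I)$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}

For a single tree, let $\sA$ be the list of observations in $\cA$, relabeled $1,\dots,m$. Let $\sB$ consist of the observations in $\cB$ and the seed. Then $\sA$ and $\sB$ are independent.

Fix $\gamma\in(0,\gamma_*)$. Lemmas \ref{lem:size} and \ref{lem:diam} provide an event $\cE$, determined by $\sB$, such that
\begin{equation}\label{eq:leaf}
\P(\cE^c)\lesssim e^{-ck},\qquad h/2\le\mu(R)\le8h\ \text{ on }\cE,\qquad \E[\ind_\cE\diam R]\lesssim h^\gamma.
\end{equation}
Define the kernel of the tree, its mean, and the normalized Gram matrix by
\begin{equation}\label{eq:defs}
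\kappa(u):=\frac{\ind_\cE\ind\{u\in R\}}{\mu(R)},\qquad w(u):=\E\kappa(u),\qquad
\Gamma:=\frac1m\sum_{i=1}^m\kappa(Z_i)X_iX_i^\T.
\end{equation}
Both $\kappa$ and $w$ are at most $2/h$ and have $\mu$-integral at most one. Also $mh\asymp k$.

Let $\lambda:=\inf_u\lambda_{\min}(\Omega(u))$ and $\cG:=\{\lambda_{\min}(\Gamma)\ge\lambda/2\}\subseteq\cE$. Put $J:=\Gamma^{-1}$ on $\cG$ and $J:=0$ elsewhere. Then
\begin{equation}\label{eq:J}
\|J\|\le2/\lambda,\qquad \|J-\Omega^{-1}\|\lesssim\|\Gamma-\Omega\|,
\end{equation}
because $J-\Omega^{-1}=J(\Omega-\Gamma)\Omega^{-1}$ on $\cG$, and $\|\Gamma-\Omega\|\ge\lambda/2$ elsewhere. Call a sequence \emph{negligible} if it is $O(n^{-a})$ for every $a$. By Lemma \ref{lem:gram}, $\P(\cG^c)$ is negligible.

\subsubsection*{Step 1: The variance}

If $u\in R$, then $R$ has volume at least $\prod_j|u_j-z_j|$. By \eqref{eq:leaf}, $w$ therefore vanishes outside $\mathcal H:=\{u:\prod_j|u_j-z_j|\le Ch\}$. Taking $a=1/\log n$ and using $h^{-a}\le n^a=e$, we get
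\[
\mu(\mathcal H)\lesssim(Ch)^{1-a}\prod_{j=1}^d\int_0^1|x-z_j|^{a-1}dx\le(Ch)^{1-a}(2/a)^d\lesssim h\log^dn.
\]
By Cauchy--Schwarz, $\P(\cE)^2=(\int w\,d\mu)^2\le\mu(\mathcal H)\int w^2d\mu$. Hence
\begin{equation}\label{eq:sigma}
\frac1{nh\log^dn}\lesssim\sigma^2:=\frac1n\int w^2d\mu\le\frac2{nh}.
\end{equation}
The leading term of the noise will be
\[
U:=\frac1n\sum_{i=1}^nw(Z_i)\Omega^{-1}\xi_i,
\]
where the sum runs over the whole sample. By Assumption \ref{ass:main}(b), the eigenvalues of $\Cov(U)$ are of order $\sigma^2$.

The last fraction in \eqref{eq:theta} is at most $m$, and on $\cE$ it is within $(2/h)e^{-mh/2}$ of $1/\mu(R)$. So $\sup_u|s\theta(u)-w(u)|$ is negligible. Consequently $\|\Sigma-\Cov(U)\|$ is negligible, and so is the $L^2$ distance between $U$ and $\frac sn\sum_{i\le n}\theta(Z_i)\Omega^{-1}\xi_i$. This proves the eigenvalue bounds in (a).

\subsubsection*{Step 2: The bias and the degenerate leaves}

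On $\cG$, the matrix $G=m\mu(R)\Gamma$ has $\lambda_{\min}(G)\gtrsim k$, so $G^-=G^{-1}$. On that event,
\begin{align*}
\widehat\beta-\widehat\beta^\circ&=T,\qquad\text{where}\quad T:=\frac1m\sum_{i=1}^m\kappa(Z_i)J\xi_i,\\
\|\widehat\beta^\circ-\beta(z)\|&=\Big\|\frac1m\sum_{i=1}^m\kappa(Z_i)JX_iX_i^\T[\beta(Z_i)-\beta(z)]\Big\|\lesssim\diam(R)\tr\Gamma.
\end{align*}
Off $\cG$ we have $T=0$. Since $\|G^-\|\le1$, both $\|\widehat\beta\|$ and $\|\widehat\beta^\circ\|$ are always at most $C\sum_{i\le m}(\|X_i\|^2+\|\xi_i\|)$, whose $L^2$ norm is $O(s)$. By Cauchy--Schwarz, the event $\cG^c$ contributes negligibly to their expectations.

Now $\E[\tr\Gamma|\sB]\lesssim\ind_\cE$, and averaging over trees does not increase $L^1$ norms. Writing $\overline T$ for the forest average of $T$, we conclude from \eqref{eq:leaf} that
\begin{equation}\label{eq:step2}
\E\|\overline\beta^\circ-\beta(z)\|\lesssim h^\gamma,\qquad
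\E\|\overline\beta-\overline\beta^\circ-\overline T\|\ \text{ is negligible}.
\end{equation}

\subsubsection*{Step 3: Linearization}

We show that $\E\|\overline T-U\|^2=o(\sigma^2)$. Let
\[
H:=\frac1m\sum_{i=1}^m\big[\kappa(Z_i)J-w(Z_i)\Omega^{-1}\big]\xi_i,
\qquad\text{so that}\qquad \E[H|\cD]=\E[T|\cD]-U.
\]
Given $\sB$ and $(X_i,Z_i)_{i\le m}$, the $\xi_i$ are independent and centered, and their coefficients in $T$ and $H$ are fixed. Therefore $\E[H|\sB]=0$ and
\begin{equation}\label{eq:onetree}
\E\|T\|^2+\E\|H\|^2\lesssim\frac1m\E\big[\kappa(Z_1)^2+w(Z_1)^2\big]\lesssim\frac1k.
\end{equation}
Since $\E[\kappa(Z_i)|\sA]=w(Z_i)$, we have
\[
\E[H|\sA]=\frac1m\sum_{i=1}^m\Delta_i\xi_i,\qquad
\Delta_i:=\E\big[\kappa(Z_i)(J-\Omega^{-1})\big|\sA\big].
\]
The $\Delta_i$ depend only on $(X_j,Z_j)_{j\le m}$, so these summands are orthogonal as well. They are identically distributed.

By \eqref{eq:J}, $\|\Delta_1\|\lesssim w(Z_1)$. Moreover, Jensen's inequality, \eqref{eq:J}, Lemma \ref{lem:gram}(a) and \eqref{eq:leaf} give
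\[
\E\|\Delta_1\|^2\lesssim\E\big[\kappa(Z_1)^2\big(k^{-1}+(\diam R)^2\big)\big]\lesssim\frac{k^{-1}+h^\gamma}{h},
\]
where we used $\E[\kappa(Z_1)^2|\sB]\le2\ind_\cE/h$ and $\diam R\le\sqrt d$. Apply the first bound on $\Delta_1$ when $\|\xi_1\|>\log n$, and the second otherwise:
\begin{equation}\label{eq:proj}
m\,\E\big\|\E[H|\sA]\big\|^2=\E\|\Delta_1\xi_1\|^2\lesssim n\sigma^2\psi(\log n)+\frac{k^{-1}+h^\gamma}{h}\log^2n.
\end{equation}
The trees are independent given $\cD$. By Lemma \ref{lem:cross}, with $r=\lfloor n/s\rfloor$,
\[
\E\|\overline T-U\|^2\le\frac{\E\|T\|^2}B+\E\big\|\E[H|\cD]\big\|^2
\le\frac{\E\|T\|^2}B+\frac{\E\|H\|^2}{r^2}+\frac{\E\|\E[H|\sA]\|^2}r.
\]
Insert \eqref{eq:onetree} and \eqref{eq:proj}, use $rm\asymp n$, and divide by $\sigma^2$. The lower bound in \eqref{eq:sigma} yields
\[
\frac{\E\|\overline T-U\|^2}{\sigma^2}\lesssim
\Big[\frac n{Bs}+\frac sn+(k^{-1}+h^\gamma)\log^2n\Big]\log^dn+\psi(\log n).
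\]
This tends to zero by Assumption \ref{ass:add}, since $s/n$, $1/k$ and $h$ decay as powers of $n$.

\subsubsection*{Step 4: The normal limit}

Write $\Sigma^{-1/2}U=\sum_{i\le n}\zeta_i$, with $\zeta_i:=n^{-1}w(Z_i)\Sigma^{-1/2}\Omega^{-1}\xi_i$. By Step 1, $\sum_i\Cov(\zeta_i)\to I$ and
\[
\|\zeta_i\|\lesssim\frac{w(Z_i)\|\xi_i\|}{n\sigma}\lesssim\frac{\|\xi_i\|}{nh\sigma}.
\]
Thus $\sum_i\E[\|\zeta_i\|^2\ind\{\|\zeta_i\|>x\}]\lesssim\psi(cxnh\sigma)$. This tends to zero, because $(nh\sigma)^2\gtrsim nh/\log^dn\to\infty$. Hence $\Sigma^{-1/2}U\cd\mathsf N(0,I)$, and Steps 1--3 give (a). Part (b) follows from (a) and \eqref{eq:step2}.

For (c), note that $h\asymp n^{-\nu(1-\eta)}$. Under \eqref{eq:range}, we can choose $\gamma<\gamma_*$ so that $h^{2\gamma}/\sigma^2\lesssim nh^{1+2\gamma}\log^dn\to0$. The bias is then $o_\P(\sigma)$, and (c) follows from (a). \qed

\subsection{Proof of Theorem \ref{thm:neg}}

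Steps 1 and 2 above do not use Assumption \ref{ass:add}, so they apply in all four cases. In (a) and (b), we have $\beta(z)=0$ and $\widehat\beta^\circ\ge0$. By Theorem \ref{thm:main}(a), it suffices in these two cases to show that $\sqrt{nh}\,\overline\beta^\circ\cp\infty$.

\medskip\noindent(a) On $\cG$, $\widehat\beta^\circ$ is an average of the values $\|Z_i-z\|$ with weights at most $C/(mh)$. Put $x:=h^{1/d}/\log n$. Let $q$ be the total weight of the points within distance $x$ of $z$, and set $q:=1$ off $\cG$. Then $\widehat\beta^\circ\ge x(1-q)$ and $\E q\lesssim x^d/h+\P(\cG^c)\to0$. By Markov's inequality for the forest average of $q$, we get $\P(\overline\beta^\circ\ge x/2)\to1$. Finally, $x\sqrt{nh}\to\infty$ by hypothesis.

\medskip\noindent(b) Select coordinate 1 with probability exactly $p=\pi/d$, and the others with equal probabilities. Let the cell containing $0$ keep as many points as allowed when it is cut along coordinate 1, and as few as allowed otherwise. Cut all other cells at a median. As $p<1$, we may fix $\gamma\in(\gamma_*,1)$ with $\nu(1-\eta)(1+2\gamma)<1$.

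We use the notation of the proof of Lemma \ref{lem:diam}, with $j=1$, and condition on observations in $\cB$ for which $\cE$ holds. Let $M'\le M$ be the first time that the cell has fewer than $k/\alpha$ points. Before $M'$, a cut along coordinate 1 retains a fraction $q=1-\alpha+O(1/k)$ of the points, and $\ell_{t+1}/\ell_t\ge c_\delta^2q$ by \eqref{eq:cells}. Any other cut retains a fraction $\alpha+O(1/k)$. The expected multiplier of $W_t$ is thus at least $c_\delta^2\phi(p,\gamma)-O(1/k)$, which exceeds one for small $\delta$. So $\E W_{M'}\ge1$. Since $v_{M'}\ge h$ and $\ell_M/\ell_{M'}\ge\mu(R)/\mu(R_{M'})\ge\alpha/4$, we obtain $\E\ell_M\ge\alpha h^\gamma/4$.

Let $\cE'$ be the event of Lemma \ref{lem:size} for the $m$ points of $\cA$. On $\cE\cap\cE'$, for small $\delta$, inequality \eqref{eq:unif} shows that $\cA(z)$ is nonempty and that at least a quarter of its points have first coordinate at least $\ell_M/2$. Then $\widehat\beta^\circ\ge\ell_M/8$. Neither event involves the seed, so averaging over the seed first gives $\overline\beta^\circ\gtrsim h^\gamma\,\P(\cE\cap\cE'|\cD)$. The last factor tends to one in probability, and $h^\gamma\sqrt{nh}\to\infty$.

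\medskip\noindent(c) Let $g(u):=e^{-1/|u-z|}$ for $u\ne z$, and $g(z):=1$. Given $Z=u$, let $\epsilon$ equal $\pm g(u)^{-1/2}$ with probability $g(u)/2$ each, and zero otherwise. With probability at least $1-ne^{-1/(8h)}\to1$, every observation within distance $8h$ of $z$ has zero error. Each $\kappa$ is supported in that interval, so then $\overline T=0$. As $\overline\beta^\circ=0$, Steps 1 and 2 give $S_n\cp0$.

\medskip\noindent(d) Given $\sB$ and the covariates in $\sA$, the single tree has law $\mathsf N(0,1/|\cA(z)|)$ whenever $\cA(z)\ne\emptyset$, and in particular on $\cG$. Since $\E|\cA(z)|\lesssim k$ and $\Sigma\lesssim s/(nk)=o(1/k)$, the claim follows. \qed

\section{Auxiliary Lemmas and Proofs}\label{A:Lemmas}

Assumptions \ref{ass:model} and \ref{ass:main} are in force throughout. Let $N(Q)$ be the number of points of $\cB$ in a set $Q$.

\begin{lemma}[Crossed subsamples]\label{lem:cross}
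Let $H=H(\sA,\sB)$ be a square-integrable vector with $\E[H|\sB]=0$, and let $r=\lfloor n/s\rfloor$. Then
\[
\E\big\|\E[H|\cD]\big\|^2\le r^{-2}\,\E\|H\|^2+r^{-1}\,\E\big\|\E[H|\sA]\big\|^2.
\]
\end{lemma}

\begin{proof}
Permute the sample at random and read off $r$ disjoint subsamples, giving each its own seed. This produces independent copies $\sA_1,\dots,\sA_r$ of $\sA$ and $\sB_1,\dots,\sB_r$ of $\sB$. Put $H_{ab}:=H(\sA_a,\sB_b)$. Given $\cD$, each $H_{ab}$ has the same law as $H$. By Jensen's inequality,
\[
\E\big\|\E[H|\cD]\big\|^2\le\E\Big\|r^{-2}\sum_{a,b}H_{ab}\Big\|^2=r^{-4}\sum_{a,b,a',b'}\E\big[H_{ab}^\T H_{a'b'}\big].
\]
A term with $a\ne a'$ vanishes upon integrating out $\sA_a$. The $r^2$ terms with $(a,b)=(a',b')$ equal $\E\|H\|^2$. The remaining $r^2(r-1)$ terms equal $\E\|\E[H|\sA]\|^2$, by conditioning on $\sA_a$.
\end{proof}

\begin{lemma}[Leaf size]\label{lem:size}
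Fix $\delta\in(0,1/3]$ and put $c_\delta:=(1-\delta)/(1+\delta)\ge1/2$. There is an event $\cE$, determined by $(Z_i)_{i\in\cB}$, such that $\P(\cE^c)\lesssim e^{-ck}$ and, on $\cE$,
\begin{equation}\label{eq:unif}
|N(Q)-m'\mu(Q)|\le\delta\,(m'\mu(Q)+k)\quad\text{for all rectangles }Q.
\end{equation}
In particular, on $\cE$, every cell $Q$ of the tree satisfies
\begin{equation}\label{eq:cells}
c_\delta\le m'\mu(Q)/N(Q)\le1/c_\delta,
\end{equation}
and $h/2\le\mu(R)\le8h$.
\end{lemma}

\begin{proof}
Let $\cE$ be the event that \eqref{eq:unif} holds, with $\delta/2$ in place of $\delta$, for the $O(s^{2d})$ closed rectangles with corners on the grid of mesh $1/s$. By Bernstein's inequality, each fails with probability at most $2e^{-ck}$. As $k$ grows like a power of $s$, a union bound gives $\P(\cE^c)\lesssim e^{-ck}$ with a smaller $c$.

Any rectangle lies between two grid rectangles, the inner one possibly empty, whose values of $m'\mu$ differ by $O(1)=o(k)$. This gives \eqref{eq:unif}. Every cell has $N(Q)\ge k$, which gives \eqref{eq:cells}. The last claim follows from $k\le N(R)<2k$ and $s/2\le m'\le s$.
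\end{proof}

\begin{lemma}[Leaf diameter]\label{lem:diam}
If $\gamma\in(0,\gamma_*)$ and $\delta$ is small enough, then $\E[\ind_\cE\diam R]\lesssim h^\gamma$.
\end{lemma}

\begin{proof}
Choose $\rho\in(0,\rho_z)$ with $\phi(\pi\rho/d,\gamma)\le1$. Then choose $\delta$ and a neighborhood $O$ of $z$ with $c_\delta^2\inf_Of/\sup_Of\ge\rho$. Condition on observations in $\cB$ for which $\cE$ holds. Let $R_0\supset\dots\supset R_M=R$ be the successive cells containing $z$, so $M\le m'$. Fix a coordinate $j$, let $\ell_t$ be the $j$th side length of $R_t$, and put
\[
v_t:=N(R_t)/m',\qquad W_t:=\ell_tv_t^{-\gamma}.
\]

Each cut retains a fraction $q=v_{t+1}/v_t\in[\alpha,1-\alpha]$ of the points. If it is along $j$, then \eqref{eq:cells}, applied to $R_t$ and to its discarded child, gives
\begin{equation}\label{eq:cut}
1-\frac{\ell_{t+1}}{\ell_t}\ge c_\delta^2\,\frac{\inf_{R_t}f}{\sup_{R_t}f}\,(1-q).
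\end{equation}
The right side is bounded below by a positive constant. So there is a fixed integer $b$ such that $R_t\subseteq O$ once every coordinate has been cut $b$ times. Let $\tau$ be the first time this count is reached, or $M$ if it never is.

For $\tau\le t<M$, inequality \eqref{eq:cut} shows that a cut along $j$ multiplies $W_t$ by at most
\[
(1-\rho+\rho q)\,q^{-\gamma}\le(1-\rho)\alpha^{-\gamma}+\rho(1-\alpha)^{1-\gamma}.
\]
Any other cut multiplies it by at most the larger number $\alpha^{-\gamma}$. The expected multiplier is therefore at most $\phi(\pi\rho/d,\gamma)\le1$. By optional stopping,
\[
\E W_M\le\E W_\tau\le\E\alpha^{-\gamma\tau}.
\]

If $\tau>t$, some coordinate was selected fewer than $b$ times in $t$ draws. Hence $\P(\tau>t)\lesssim t^b(1-\pi/d)^{t-b}$ for $t>b$. Since $(1-\pi/d)\alpha^{-\gamma}<\phi(\pi\rho/d,\gamma)\le1$, it follows that $\E\alpha^{-\gamma\tau}\le C$. Finally, $v_M\le4h$, so $\E\ell_M\le(4h)^\gamma\,\E W_M\lesssim h^\gamma$. Summing over $j$ completes the proof.
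\end{proof}

\begin{lemma}[Gram matrix]\label{lem:gram}
Let $\Gamma$ be as in \eqref{eq:defs}, and let $\lambda=\inf_u\lambda_{\min}(\Omega(u))$.
\begin{enumerate}
\item[(a)] On $\cE$, we have $\E[\|\Gamma-\Omega\|^2\,|\,\sB,Z_1]\lesssim k^{-1}+(\diam R)^2$.
\item[(b)] $\P(\lambda_{\min}(\Gamma)<\lambda/2)\lesssim e^{-ck}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on a value of $\sB$ for which $\cE$ holds. The summands $\kappa(Z_i)X_iX_i^\T/m$ are independent and identically distributed. Each entry has second moment at most $Cm^{-2}\int\kappa^2d\mu\lesssim1/(mk)$. The mean of $\Gamma$ is the $\mu$-average of $\Omega(\cdot)$ over $R$, which is within $C\diam R$ of $\Omega$.

(a) The sum over $i\ge2$ is independent of $Z_1$. Its entries have variance $O(1/k)$, and its mean is within $C(\diam R+1/m)$ of $\Omega$. Given $Z_1$, the first summand has second moment $O((mh)^{-2})=O(k^{-2})$.

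(b) By the fourth-moment bound, there is a constant $t$ with $\E[\|X\|^2\ind\{\|X\|>t\}|Z]\le\lambda/4$. Delete from $\Gamma$ the summands with $\|X_i\|>t$, which cannot increase $\lambda_{\min}(\Gamma)$. The mean of the remaining matrix has smallest eigenvalue at least $3\lambda/4$. Each of its entries is a sum of independent terms bounded by $C/k$, with total variance at most $C/k$. By Bernstein's inequality, all entries are within $\lambda/(4d_X)$ of their means, except with probability $O(e^{-ck})$. In that case $\lambda_{\min}(\Gamma)\ge\lambda/2$. Adding $\P(\cE^c)$ proves the claim.
\end{proof}

\end{document}
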